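# Near-Optimal Communication and Control Against an Adversary: A Dynamic Program of Polynomial Dimension for Fixed Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of agents with decoupled local dynamics controls a finite stochastic system for $T$ steps and decides when to pay for an exchange of local states. An eavesdropping adversary, whose information is known to every agent, tries to raise the cost. Kartik, Sudhakara, Jain and Nayyar characterized the min-max value of this game by a dynamic program whose state, under encryption, has dimension exponential in $T$. We give an exact dynamic program that counts the team's secret histories instead of listing them. For a fixed number of agents and fixed alphabets, including any buffer of messages that leak late, its rounded version has dimension polynomial in $T/\varepsilon$. It yields the value to within $\varepsilon$, and an $\varepsilon$-min-max strategy, in polynomial space. We prove a matching lower bound: with two agents, fixed alphabets, time-varying data and perfect encryption, approximating the value within $T^{1-\xi}$ is PSPACE-hard for every fixed $\xi\in(0,1]$. We also show that keeping only the last successful message, which the earlier work asserts to be optimal, can lose an amount linear in $T$.

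## I. Introduction

Agents that observe different parts of a system communicate in order to coordinate. In front of an adversary, encrypted communication has a second use. A message that no longer says anything about the system is still a random string that the agents share and the adversary lacks. It can later correlate their actions or mask a public signal. This makes it difficult to decide what a team may forget.

Kartik, Sudhakara, Jain and Nayyar [1] formulated the joint design of communication and control against a less informed adversary as a zero-sum game. Their main result [1, Thm. 1] expresses the min-max value and a min-max strategy through a dynamic program over common information beliefs. Under encryption, both the belief and the prescription are indexed by the whole message record. The state and the decision variable therefore have exponentially many coordinates, even with binary local states. The remedy offered in [1, Prop. 2] is to retain only the last successful message. We show that this reduction is not valid.

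This paper removes the exponential dimension in a different way. A secret history matters only through its probability, the belief it induces on the local states, and whatever may still leak from it. Histories that nearly agree in these respects are interchangeable. They cannot be merged, because their number measures the team's secret randomness, but they can be counted. Our results are as follows.

1. For any number of agents, a dynamic program over these counts gives the exact min-max value and a min-max strategy. With the number of agents and all alphabets fixed, an $\varepsilon$-accurate version has polynomial dimension and runs in polynomial space (Theorem 1). This covers all three example information structures of [1], with no mixing or observability condition.
2. The same program allows a pre-shared key. With a key of linear length it also approximates the max-min value (Corollary 1).
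3. For fixed alphabets, approximation takes polynomial time when there is no encryption and no key (Corollary 2). With encryption it is PSPACE-complete, for suitable fixed alphabets and time-varying data (Theorem 2). The agents may also need to retain $\Omega(T)$ secret bits (Proposition 2).

*a) Related Works:* The model of [1] adds an adversary to the cooperative problem of [2]. Its dynamic program comes from [3], which builds on the common information approach [4]. We use the coordinator of [4] and the reduction of local histories in [1, Prop. 1]. General conditions for compressing information in games are given in [5]. Algorithms for extensive-form team games [6] start from the game tree, which here has exponential size. The efficient algorithms of [7] rely on observability conditions.

The role of hidden signals as a stock of secret randomness is well known in repeated games [8], [9], [10] and in coding against an eavesdropper [11]. Those works describe long-run payoffs, or rates of convergence to them, by entropy constraints. The closest precedent for our method is the work of Chatterjee and Doyen [12] on qualitative reachability. They showed that beliefs do not suffice for pure strategies, and they counted the plays that an opponent cannot distinguish. We combine counting with a rounding of unnormalized beliefs to control expected costs. The ranks in Algorithm 1 are a form of enumerative coding [13]. Our hardness proof borrows the hidden clause of Papadimitriou and Tsitsiklis [14]. Since a fixed state space cannot hold a clause index, we store it in the length of the team's secret.

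*b) Notation:* Superscripts identify players and subscripts denote time. We write $X_{1:t}=(X_1,\dots,X_t)$ and use $\|\cdot\|$ for the $\ell_1$ norm. A *product vector* has the form $\beta^1\otimes\cdots\otimes\beta^N$ with nonnegative factors. The function $\log$ has base two. Shannon entropy is $\mathrm{Ent}$, and $h_2$ is the binary entropy function.

## II. Problem Formulation

There are $N$ agents and one adversary, and all alphabets are finite. The system has a global state $X^0_t\in\mathcal X^0$ and local states $X_t=(X^1_t,\dots,X^N_t)\in\mathcal X=\prod_{i=1}^N\mathcal X^i$. The initial local states are independent with laws $\pi^i$. We take $X^0_1$ to be constant; a random initial global state is handled by conditioning on it. Given actions $U^i_t\in\mathcal U^i$ and $U^a_t\in\mathcal U^a$, the next states are drawn independently:

$$X^0_{t+1}\sim P^0_t(\cdot\mid X^0_t,U^a_t),\qquad X^i_{t+1}\sim P^i_t(\cdot\mid X^0_t,X^i_t,U^i_t,U^a_t).$$

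Before acting at time $t$, each agent chooses a request $M^i_t\in\{0,1\}$. If some request is $1$, the message $Z_t$ equals $X_t$ with probability $1-p_e(X^0_t)$. In all other cases $Z_t$ is the blank $\phi$. Put $E_t=\mathbf 1\{Z_t\ne\phi\}$. The adversary's observation $Y_t\in\mathcal Y$ and a buffer $R_t\in\mathcal R$, with $R_1$ constant, are generated by

$$(Y_t,R_{t+1})\sim l_t(\cdot\mid X^0_t,R_t,M_t,Z_t).$$

The buffer holds material that may leak later. The agents may also start with a shared key of $k\ge0$ independent fair bits. In [1], $N=2$ and $k=0$.

**Information structure and decision strategies.** We call the communication at time $t$ *stage* $2t-1$, and the control that follows it stage $2t$.

**Assumption 1 (Nested information).** The adversary knows the global states, its own actions and the observations $Y$ generated so far. The *team history* consists of this information, the key, and the variables $M,Z,R$ generated so far. Agent $i$ knows the team history and its own local states and actions.

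Assumption 1 is in force throughout. Strategies are behavioral, and the players randomize independently. We write $\sigma$ for a team strategy and $g^a$ for a strategy of the adversary.

**Strategy optimization problem.** With $c_t$ and $\rho$ normalized to $[0,1]$, let

$$\mathcal J(\sigma,g^a)=\mathbb E\sum_{t=1}^T\Big[c_t(X^0_t,X_t,U_t,U^a_t)+\rho(X^0_t,X_t)\mathbf 1\{M_t\ne0\}\Big].$$

The min-max and max-min values are

$$S^u_k=\min_\sigma\max_{g^a}\mathcal J(\sigma,g^a),\qquad S^l=\max_{g^a}\min_\sigma\mathcal J(\sigma,g^a).$$

The second does not depend on $k$, since a keyed strategy is a mixture of keyless ones. A team strategy is *$\varepsilon$-min-max* if its worst-case cost is at most $S^u_k+\varepsilon$.

By *fixed alphabets* we mean that $N$ and the sizes of the state, action, observation and buffer sets are constants. In complexity statements, the input lists rational kernels and costs for every $t$, so its length is at least $T$.

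### A. Examples of Information Structures

The three examples of [1, Sec. II-A] need no buffer, that is, $|\mathcal R|=1$.

1. *No encryption:* $Y_t$ contains $(M_t,Z_t)$.
2. *Perfect encryption:* $Y_t=M_t$, or $Y_t=(M_t,E_t)$ if erasures are visible.
3. *Imperfect encryption:* $Y_t$ also contains a noisy function of $Z_t$.

Hidden requests need no buffer either, and leakage with bounded delay needs a buffer of fixed size. The general assumptions of [1] also permit arbitrarily old messages to be disclosed. That case is covered by letting $R_t$ store the entire record. Then $\mathcal R$ is exponentially large, and we claim no saving.

## III. Preliminary Results and the Simplified Game

We first remove the agents' local histories. For two agents this is [1, Prop. 1].

**Proposition 1.** For every team strategy $\sigma$ there is a strategy $\bar\sigma$ in which each agent uses only its current local state and the team history, and $\mathcal J(\bar\sigma,g^a)=\mathcal J(\sigma,g^a)$ for all $g^a$.

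*Proof.* See Appendix I. ∎

The *simplified game* restricts the team to such strategies. Each team history then selects a *prescription* $\gamma=(\gamma^1,\dots,\gamma^N)$, where $\gamma^i(\cdot\mid x^i)$ is the law of agent $i$'s current decision. Write $\gamma(v\mid x)=\prod_i\gamma^i(v^i\mid x^i)$.

An *atom* is a pair $b=(\theta,\alpha)$ consisting of a label $\theta=(x^0,r)$ and a product vector $\alpha\in\mathbb R_+^{\mathcal X}$. We interpret $\alpha(x)$ as the joint probability of one team history and the local state $x$. The *mass* of the atom is $\|\alpha\|$. Norms and differences of atoms refer to their vectors.

Each stage produces a public outcome $y$ and a further outcome $\omega$ seen by the team. Given the adversary's action $u$, we define the successor $\Phi_s(b,\gamma,u,y,\omega)=(\theta',\alpha')$ and the cost $\bar c_s(b,\gamma,u)$ as follows.

At a communication stage, $u$ is a dummy, $y$ is the value of $Y_t$, $\omega=(m,z,r')$ and $\theta'=(x^0,r')$. We set

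$$\begin{aligned}\alpha'(x)&=\alpha(x)\,\gamma(m\mid x)\,\mathbb P(z\mid x^0,x,m)\,l_t(y,r'\mid x^0,r,m,z),\\ \bar c_s&=\sum_x\alpha(x)\rho(x^0,x)\big(1-\gamma(0\mid x)\big).\end{aligned}\tag{1}$$

At a control stage, $\omega$ is a dummy, $y$ is the next global state and $\theta'=(y,r)$. We set

$$\begin{aligned}\alpha'(x')&=P^0_t(y\mid x^0,u)\sum_{x,v}\alpha(x)\gamma(v\mid x)\prod_iP^i_t(x'^i\mid x^0,x^i,v^i,u),\\ \bar c_s&=\sum_{x,v}\alpha(x)\gamma(v\mid x)c_t(x^0,x,v,u).\end{aligned}\tag{2}$$

Let $B\ge2$ be the largest number of pairs $(y,\omega)$ at a stage.

**Lemma 1.**

(i) The successor vector and $\bar c_s$ are linear in $\alpha$, and the successor is an atom. Moreover, $\sum_{y,\omega}\|\Phi_s\|=\|\alpha\|$ and $0\le\bar c_s\le\|\alpha\|$.

(ii) Suppose that $\sum_i\max_{x^i}\|\gamma^i(\cdot\mid x^i)-\tilde\gamma^i(\cdot\mid x^i)\|\le\delta$. Replacing $\gamma$ by $\tilde\gamma$ changes $\bar c_s$ by at most $\delta\|\alpha\|$. The changes in the successors have total norm at most $\delta\|\alpha\|$.

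*Proof.* As a function of $x$, $\mathbb P(z\mid x^0,x,m)$ is either a constant or a constant times $\prod_i\mathbf 1\{x^i=z^i\}$. The sum in (2) also factorizes over the agents. Thus product form is preserved. The rest of (i) follows because all kernels are stochastic.

For (ii), we have $\|\gamma(\cdot\mid x)-\tilde\gamma(\cdot\mid x)\|\le\delta$ for every $x$. Costs lie in $[0,1]$, and stochastic kernels do not increase $\ell_1$ distances. ∎

## IV. Dynamic Program Characterization of Min-max Strategies

### A. Virtual Game

A *profile* $\nu$ is a finite multiset of atoms, with multiplicities $\nu(b)$. It represents the team histories compatible with the adversary's information. List its members as $b_1,\dots,b_n$.

The virtual game $\mathscr G_e(s,\nu)$ runs from stage $s$ to stage $2T$.

- A *plan* of the team assigns a prescription to each index $j$ and each sequence of triples $(u,y,\omega)$ since stage $s$.
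- A *reply* of the adversary assigns an action to each sequence of public outcomes since stage $s$.
- Together they generate a tree of atoms from each $b_j$ through (1) and (2). The payoff is the sum of the costs $\bar c$ over all nodes of these trees.

Let $V_s(\nu)$ be the minimum over plans of the maximum over replies. The minimum exists by compactness and continuity. The value does not depend on the order of the list, and atoms of mass zero can be deleted.

Let $\nu_1$ consist of $2^k$ copies of $\big((X^0_1,R_1),\,2^{-k}\pi^1\otimes\cdots\otimes\pi^N\big)$. Plans in $\mathscr G_e(1,\nu_1)$ are the strategies of the simplified game. By (1) and (2), the payoff is their expected cost. Against a fixed team strategy, the adversary has a deterministic best response. Proposition 1 therefore gives

$$S^u_k=V_1(\nu_1).\tag{3}$$

**Lemma 2.** Replace each $\alpha_j$ by $\tilde\alpha_j$, keeping the labels. Then the worst-case payoff of any plan, and the value $V_s$, change by at most $(2T-s+1)\sum_j\|\alpha_j-\tilde\alpha_j\|$.

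*Proof.* Fix a plan and a reply. By Lemma 1(i), the payoff is $\sum_j\langle\alpha_j,v_j\rangle$, where the vectors $v_j\in[0,2T-s+1]^{\mathcal X}$ do not depend on the $\alpha_j$. The resulting bound is uniform, so it survives maximization and minimization. ∎

The constant in Lemma 2 does not involve the number of atoms. This is what allows exponentially many histories to be rounded at once.

### B. Counts and the Dynamic Program

*1) Exact program.* An *allocation* for $\nu$ is a finitely supported family of nonnegative integers $a(b,\gamma)$ with $\sum_\gamma a(b,\gamma)=\nu(b)$. It says how many copies of $b$ receive $\gamma$. For nonzero atoms $b'$, the next profile is

$$F_s(a,u,y)(b')=\sum_{b,\gamma,\omega}a(b,\gamma)\,\mathbf 1\{\Phi_s(b,\gamma,u,y,\omega)=b'\}.$$

With $V_{2T+1}=0$, the recursion is

$$\begin{aligned}w_s(a,u)&=\sum_{b,\gamma}a(b,\gamma)\bar c_s(b,\gamma,u)+\sum_yV_{s+1}\big(F_s(a,u,y)\big),\\ V_s(\nu)&=\min_a\max_uw_s(a,u).\end{aligned}\tag{4}$$

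An exact profile can still contain exponentially many distinct atoms. Rounding removes this growth.

*2) Rounded program.* For $0<\varepsilon\le1$, put

$$d=\sum_{i=1}^N|\mathcal X^i|,\quad\delta=\frac{\varepsilon}{24T^2},\quad D=\Big\lceil\frac{2d+\sum_{i=1}^N|\mathcal U^i|}{\delta}\Big\rceil,\quad K=k+\Big\lceil2T\log B+\log\frac1\delta\Big\rceil.$$

A nonzero product vector of mass at most one can be written uniquely as $\alpha=2^{-e}\beta^1\otimes\cdots\otimes\beta^N$. Here $e\ge0$ is an integer, $\|\beta^1\|\in(\frac12,1]$, and $\|\beta^i\|=1$ for $i>1$.

If $e>K$, let $Q\alpha=0$. Otherwise obtain $Q\alpha$ by rounding every entry of every $\beta^i$ down to a multiple of $1/D$. In the second case, factor $i$ loses at most a fraction $2|\mathcal X^i|/D$ of its mass. Hence in both cases

$$0\le Q\alpha\le\alpha,\qquad\|\alpha-Q\alpha\|\le\delta\|\alpha\|+2^{-K}.\tag{5}$$

Set $Q0=0$. On a profile, $Q$ rounds each member, deletes zeros and adds the multiplicities of equal atoms.

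Define $\hat V_s$ and $\hat w_s$ by (4) with two changes. The successor $F_s$ is replaced by $QF_s$, and all prescription probabilities must be multiples of $1/D$.

**Theorem 1.** Under Assumption 1, the following hold for all $N\ge1$, $k\ge0$ and $0<\varepsilon\le1$.

(a) The functions $V_s$ satisfy (4), and $S^u_k=V_1(\nu_1)$. The exact version of Algorithm 1 is a min-max strategy.

(b) We have $|\hat V_1(\nu_1)-S^u_k|\le\varepsilon/2$, and the rounded version of Algorithm 1 is $\varepsilon$-min-max. Every state of the rounded program after the first is a vector of integers in $[0,2^K]$ with at most

$$\Lambda=|\mathcal X^0|\,|\mathcal R|\,(K+1)(D+1)^d$$

coordinates.

(c) For fixed alphabets, $\Lambda=O\big((k+T+\log\frac1\varepsilon)(T^2/\varepsilon)^d\big)$. The number $\hat V_1(\nu_1)$ and each prescription of the rounded strategy can then be computed in space polynomial in the input length, $k$ and $1/\varepsilon$.

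*Proof.* See Appendix II. ∎

> **Algorithm 1: Strategy of agent $i$**
>
> Fix total orders on atoms, prescriptions and outcomes, and a rule for breaking ties. In the exact version, $Q$ is the identity.
>
> Start with $\nu=\nu_1$. Let $b$ be its atom, and let the rank $j\in\{1,\dots,2^k\}$ be the key. For $s=1,\dots,2T$:
>
> 1. Compute a minimizing allocation $a$ at $(s,\nu)$.
> 2. Cut $\{1,\dots,\nu(b)\}$ into consecutive intervals of lengths $a(b,\gamma)$. Let $\gamma$ be the prescription whose interval contains $j$, and let $j'$ be the position of $j$ in that interval.
> 3. Draw the decision from $\gamma^i(\cdot\mid X^i_t)$, and observe $(u,y,\omega)$.
> 4. Put $b'=Q\Phi_s(b,\gamma,u,y,\omega)$. If $b'$ has mass zero, use fixed decisions for the rest of the game.
> 5. Otherwise set $j\leftarrow j'+\sum a(\tilde b,\tilde\gamma)$. The sum runs over the triples $(\tilde b,\tilde\gamma,\tilde\omega)$ that lexicographically precede $(b,\gamma,\omega)$ and satisfy $Q\Phi_s(\tilde b,\tilde\gamma,u,y,\tilde\omega)=b'$.
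> 6. Set $b\leftarrow b'$ and $\nu\leftarrow QF_s(a,u,y)$.

The profile is public, whereas $(b,j)$ is the team's secret. For comparison, under encryption the belief of [1, Thm. 1] at time $t$ is indexed by $(|\mathcal X|+1)^{t-1}$ message records. Gridding that belief and its prescriptions takes doubly exponential time. Part (c) gives singly exponential time.

The dependence on $k$ is polynomial although there are $2^k$ keys. This gives access to the max-min value.

**Corollary 1.** We have

$$0\le S^u_k-S^l\le T\sqrt{2^{1-k}\,TB^{2T}\ln|\mathcal U^a|}.$$

For fixed alphabets, the rounded program with a suitable $k=O(T+\log\frac1\varepsilon)$ therefore computes $S^l$ within $\varepsilon$, in space polynomial in the input length and $1/\varepsilon$.

*Proof.* We use the sampling argument of [15], [16]. There are $P\le|\mathcal U^a|^{TB^{2T}}$ replies. The adversary has perfect recall. By Kuhn's theorem and the minimax theorem, some mixture of deterministic keyless team strategies costs at most $S^l$ against every reply.

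Draw $2^k$ strategies independently from this mixture. Costs lie in $[0,2T]$, so Hoeffding's maximal inequality bounds the expected worst-case cost of their average by $S^l+T\sqrt{2^{1-k}\ln P}$. Fix a sample that meets this bound, and let the key select one of its members. The inequality $S^l\le S^u_k$ is weak duality. ∎

### C. Communication without Encryption

**Corollary 2.** Suppose that the alphabets are fixed, $k=0$, $|\mathcal R|=1$, and $Y_t$ contains $(M_t,Z_t)$. Then the rounded program can be solved in time polynomial in the input length and $1/\varepsilon$.

*Proof.* The public outcome determines $\omega$, so every reachable profile has at most one member. There are at most $\Lambda+1$ states per stage. An allocation is one of polynomially many prescriptions. ∎

### D. Communication with Encryption

When the adversary observes $E_t$, [1, Prop. 2] asserts that an agent needs only its current state, the adversary's information and the last successful message. That would make the dimension of the belief independent of $T$. The next result shows that no short summary of the messages is adequate in general.

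**Proposition 2.** For every $T=2n\ge32$ there is a two-agent game with $k=0$, no buffer, $Y_t=(M_t,E_t)$, and state and action sets of size at most two, with the following property.

Let $H$ be a function of the team history at the end of time $n$ that takes at most $2^{T/32}$ values. Suppose that after time $n$ each agent uses only its current state, $H$ and the adversary's information. Then the worst-case cost is at least $S^u_0+T/300$. In particular, this holds for every strategy of the form given in [1, Prop. 2].

*Proof.* See Appendix III. ∎

**Remark 1.** The proof of [1, Prop. 2] treats the team's coordinator as the informed player of a two-player game. Such a player can replace old observations by private coin flips. For a coordinator, those flips would be secret shared randomness, which the agents do not have. This issue does not affect [1, Thm. 1].

Our last result shows that polynomial space is the right complexity class.

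**Theorem 2.** There are fixed alphabets, with $N=2$, $k=0$, $|\mathcal R|=1$, $\rho=0$ and $Y_t=(M_t,E_t)$, for which the following holds for every fixed $\xi\in(0,1]$. Given time-varying kernels and costs and a rational $v$, it is PSPACE-complete to distinguish

$$S^u_0\le v\qquad\text{from}\qquad S^u_0\ge v+3T^{1-\xi}.$$

*Proof.* See Appendix IV. ∎

Thus, unless $\mathrm P=\mathrm{PSPACE}$, no choice of information state extends the polynomial running time of Corollary 2 to encrypted communication.

## V. Conclusions

Under nested information and fixed alphabets, counting rounded secret histories reduces the dimension of the min-max dynamic program from exponential to polynomial, at an additive loss of $\varepsilon$. The resulting polynomial-space bound is matched by a hardness result, and old messages cannot in general be discarded. We leave open whether error $\varepsilon T$, for fixed $\varepsilon$, is achievable in polynomial time. We also do not treat an adversary with private information.

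## Appendix I. Proof of Proposition 1

Fix $\sigma$ and $g^a$, and let $h$ be a team history at the start of stage $s$. The probability of $h$, current local states $x$ and current decisions $v$ factorizes as

$$p_0(h)\prod_iG^i_s(h,x^i,v^i).\tag{6}$$

Here $p_0$ collects the probabilities of the key, the adversary's actions, the global transitions, the erasures and the outputs of $l_t$. It does not depend on $\sigma$.

To form $G^i_s$, multiply agent $i$'s initial, transition and decision probabilities by the indicators that its states agree with the successful messages in $h$. Then sum over its past states and control actions.

Let $g^i_s(h,x^i)=\sum_{v^i}G^i_s(h,x^i,v^i)$, so that $g^i_1=\pi^i$. If $h'$ extends $h$ by a communication stage, then

$$g^i_{s+1}(h',x^i)=G^i_s(h,x^i,m^i)\,\mathbf 1\{z=\phi\text{ or }z^i=x^i\}.$$

If $h'$ extends $h$ by a control stage, then

$$g^i_{s+1}(h',x'^i)=\sum_{x^i,v^i}G^i_s(h,x^i,v^i)P^i_t(x'^i\mid x^0,x^i,v^i,u).$$

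Let $\bar\sigma$ choose $v^i$ with probability $G^i_s/g^i_s$, and arbitrarily when $g^i_s=0$. Denote its factors by $\bar G$ and $\bar g$. If $\bar g^i_s=g^i_s$, then $\bar G^i_s=G^i_s$, and the two recursions give $\bar g^i_{s+1}=g^i_{s+1}$. By induction, (6) is the same under both strategies. Together with $g^a$, it determines each expected stage cost. ∎

## Appendix II. Proof of Theorem 1

**Part (a).** Up to the order of equal atoms, a plan consists of an allocation $a$ and, for each $(u,y)$, a plan for $\mathscr G_e(s+1,F_s(a,u,y))$. A reply consists of an action $u$ and a continuation reply for each $y$. The worst-case payoff of a plan is therefore

$$\max_u\Big[\sum_{b,\gamma}a(b,\gamma)\bar c_s(b,\gamma,u)+\sum_y(\text{worst-case payoff of the continuation plan at }(u,y))\Big].$$

The team observes $u$ and $y$, so the continuation plans can be chosen separately. The expression is nondecreasing in each of their payoffs. Minimizing over them, and then over $a$, gives (4).

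For fixed $(u,y)$, step 5 of Algorithm 1 maps the successors equal to $b'$ bijectively onto $\{1,\dots,F_s(a,u,y)(b')\}$. The algorithm thus uses a minimizing allocation and then the plan it would generate from the next profile. By backward induction this plan is optimal. Equation (3) completes the proof of (a).

**Part (b).** Let $\nu$ have $n$ members and total mass $\mu\le1$. Put $h=2T-s+1$ and

$$\mathrm{err}_s(\nu)=2Th\big(2\delta\mu+nB^h2^{-K}\big).$$

Let $\hat U_s(\nu)$ be the worst-case payoff, in the unrounded game $\mathscr G_e(s,\nu)$, of the plan generated by the rounded algorithm. We prove by backward induction that

$$|\hat V_s(\nu)-V_s(\nu)|\le\mathrm{err}_s(\nu),\qquad\hat U_s(\nu)\le\hat V_s(\nu)+\mathrm{err}_s(\nu).\tag{7}$$

All terms vanish at $s=2T+1$.

Fix $a$ and $u$, and write $F_y=F_s(a,u,y)$. Together, these profiles have mass $\mu$ and at most $nB$ members. By (5), rounding moves them by a total of at most $\delta\mu+nB2^{-K}$, and it increases neither mass nor size. Hence

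$$2T\big(\delta\mu+nB2^{-K}\big)+\sum_y\mathrm{err}_{s+1}(QF_y)\le\mathrm{err}_s(\nu)-2T\delta\mu.\tag{8}$$

When applying Lemma 2, we keep deleted atoms as zeros so that the lists correspond. That lemma, the induction hypothesis and (8) give

$$|w_s(a,u)-\hat w_s(a,u)|\le\mathrm{err}_s(\nu)-2T\delta\mu.$$

A distribution on $q$ points can be rounded to a distribution with entries in $D^{-1}\mathbb Z$, with $\ell_1$ error at most $q/D$. By the choice of $D$, every prescription has a grid approximation that satisfies the hypothesis of Lemma 1(ii). Lemmas 1(ii) and 2 show that rounding all prescriptions of $a$ changes $w_s(a,u)$ by at most

$$\delta\mu+(h-1)\delta\mu\le2T\delta\mu.$$

This proves the first inequality in (7).

For the second, let $a$ be the allocation used by the algorithm. After $(u,y)$, step 5 matches the surviving successors bijectively with the members of $QF_y$. The algorithm follows the plan for $QF_y$ on them, and a fixed plan on the deleted ones. Lemma 2, applied to this continuation plan, gives

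$$\hat U_s(\nu)\le\max_u\Big[\sum_{b,\gamma}a(b,\gamma)\bar c_s(b,\gamma,u)+\sum_y\hat U_{s+1}(QF_y)\Big]+2T\big(\delta\mu+nB2^{-K}\big).$$

The induction hypothesis and (8) now give the second inequality in (7).

At the first stage, $\mu=1$ and $nB^{2T}2^{-K}\le\delta$. Thus $\mathrm{err}_1(\nu_1)\le12T^2\delta=\varepsilon/2$. Both error bounds follow from (3) and (7).

A rounded atom is specified by a label, an exponent in $\{0,\dots,K\}$ and $d$ integers in $\{0,\dots,D\}$. There are at most $\Lambda$ such atoms. A reachable profile has at most $2^kB^{2T}\le2^K$ members.

**Part (c).** The estimate for $\Lambda$ follows from the definitions. There are at most $(D+1)^{\sum_i|\mathcal X^i|\max(2,|\mathcal U^i|)}$ grid prescriptions, which is polynomial for fixed alphabets. Profiles and allocations are therefore tables of polynomially many $(K+1)$-bit integers. From an allocation, the stage cost, the profile $QF_s$ and the rank update can be computed in polynomial time.

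All values lie in $[0,2T]$. They have a common denominator equal to $2^KD^{2N}$ times the product of the input denominators, so they have polynomial length.

Evaluate the recursion depth first, enumerating $a$, $u$ and $y$ and reusing space. The depth is $2T$, and each level uses polynomial space. The same search returns a minimizing allocation. ∎

## Appendix III. Proof of Proposition 2

Both lower bounds use the following test. Agent 1 must report a rare alarm to agent 2 through a public bit, while the adversary bets on the alarm. The lemma says that passing many tests requires a long secret. It is a quantitative variant of Shannon's bound on key length [17], and part (b) uses entropy accounting as in [8].

**Lemma 3.** Let $0<p\le\frac12$. Let $H,F_1,\dots,F_{n+1}$ be finite random variables with $F_1$ constant, and let $S_t,M_t,\hat S_t$ be bits. Suppose that for $t=1,\dots,n$:

- $F_{t+1}$ determines $(F_t,M_t)$;
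- $S_t$ is Bernoulli$(p)$ and independent of $(H,F_t)$;
- $\hat S_t$ and $S_t$ are conditionally independent given $(H,F_t,M_t)$.

Let $A_t=\mathbf 1\{\mathbb E[S_t-p\mid F_t,M_t]>0\}$ and

$$\Delta=\sum_{t=1}^n\mathbb E\big[\mathbf 1\{\hat S_t\ne S_t\}+A_t(S_t-p)\big].$$

(a) For every set $\mathcal B$ of values of $H$,

$$\Delta\ge\tfrac p2\big(\mathbb P(H\in\mathcal B)-np-|\mathcal B|2^{-n}\big).$$

(b) If $p=1/8$ and $H$ takes at most $2^{n/16}$ values, then $\Delta\ge7n/512$.

*Proof.* Put

$$a_t=\mathbb P(M_t=1\mid S_t=0,H,F_t),\qquad b_t=\mathbb P(M_t=1\mid S_t=1,H,F_t).$$

Let $\bar a_t$ and $\bar b_t$ be their conditional means given $F_t$. Define

$$e_t=\mathbb E[1-|a_t-b_t|],\qquad g_t=\mathbb E|\bar a_t-\bar b_t|.$$

Given $(H,F_t)$, any guess of $S_t$ from $M_t$ errs with probability at least

$$p\big(\min(a_t,b_t)+\min(1-a_t,1-b_t)\big)=p(1-|a_t-b_t|).$$

Also, $\mathbb E[(S_t-p)\mathbf 1\{M_t=1\}\mid F_t]=p(1-p)(\bar b_t-\bar a_t)$, and the corresponding expression for $M_t=0$ is its negative. Therefore

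$$\Delta\ge\sum_t\big(pe_t+p(1-p)g_t\big).\tag{9}$$

Let $\pi_t=\mathbb P(M_t=1\mid F_t)=\frac12(\bar a_t+\bar b_t)+(\frac12-p)(\bar a_t-\bar b_t)$. Since $|a_t+b_t-1|\le1-|a_t-b_t|$, we have

$$\mathbb E|\pi_t-\tfrac12|\le\tfrac12(e_t+g_t).\tag{10}$$

Let $\chi_t(H,F_t)=\mathbf 1\{a_t\ge b_t\}$, extended arbitrarily to pairs of probability zero. Given $(H,F_t)$ and $S_t=0$, the bit $M_t$ differs from $\chi_t$ with probability at most $1-|a_t-b_t|$. Thus

$$\mathbb P\big(M_t\ne\chi_t(H,F_t)\big)\le p+e_t.\tag{11}$$

(a) Define $\tilde M_t$ from $M_t$ using fresh randomness. When $M_t$ takes its more likely value given $F_t$, flip it with probability $|\pi_t-\frac12|/\max(\pi_t,1-\pi_t)$. Then $\mathbb P(\tilde M_t\ne M_t)=\mathbb E|\pi_t-\frac12|$.

The bits $\tilde M_{1:t-1}$ are functions of $F_t$ and the auxiliary randomness. Hence $\tilde M_t$ is uniform given $(F_t,\tilde M_{1:t-1})$. For each fixed $h$, the event that $\tilde M_t=\chi_t(h,F_t)$ for all $t$ therefore has probability $2^{-n}$.

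If $H\in\mathcal B$, then either this event occurs for some $h\in\mathcal B$, or some $\tilde M_t\ne M_t$, or some $M_t\ne\chi_t(H,F_t)$. By (10) and (11),

$$\mathbb P(H\in\mathcal B)\le|\mathcal B|2^{-n}+np+\sum_t\tfrac12(3e_t+g_t).$$

By (9), the last sum is at most $2\Delta/p$.

(b) Let $x=\frac1n\sum_t(e_t+g_t)$, and suppose that $x<1/8$. The inequality $h_2(\pi)\ge1-2|\pi-\frac12|$ and (10) give

$$\frac1n\sum_t\mathrm{Ent}(M_t\mid F_t)\ge\frac78.$$

Fano's inequality, concavity of $h_2$ and (11) give

$$\frac1n\sum_t\mathrm{Ent}(M_t\mid H,F_t)\le h_2(1/4)<\frac{13}{16}.$$

Consequently $\sum_tI(H;M_t\mid F_t)>n/16$. But this sum is at most $\sum_tI(H;F_{t+1}\mid F_t)\le\mathrm{Ent}(H)\le n/16$, a contradiction. Hence $x\ge1/8$, and (9) gives $\Delta\ge\frac7{64}\cdot\frac n8$. ∎

*Proof of Proposition 2.* Let $\rho=0$, and let agent 2 have a single local state. The global state records which half of the horizon is in progress. Agent 1's states are independent over time.

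- For $t\le n$, $X^1_t$ is a fair bit, $p_e=0$, and the cost is zero.
- For $t>n$, $X^1_t$ is Bernoulli$(1/8)$ and $p_e=1$. Actions are binary, and the cost is $\mathbf 1\{U^2_t\ne X^1_t\}+U^a_t(X^1_t-\frac18)$.

We normalize these costs at the end.

The team can communicate throughout the first half and then use $M^1_{n+t}=X^1_{n+t}\oplus X^1_t$ and $M^2_{n+t}=0$. Agent 2 decodes without error, and $X^1_{n+t}$ is independent of the adversary's information. The min-max value is therefore at most zero.

Now take a strategy of the restricted form. Let the adversary play $0$ in the first half, and condition on its information at the end of that half. Let $F_t$ be its information before communication at time $n+t$, with $F_{n+1}$ its final information. Put

$$S_t=X^1_{n+t},\qquad M_t=M^1_{n+t},\qquad\hat S_t=U^2_{n+t}.$$

Agent 2's request and guess are generated from $(H,F_t,M_t)$ and fresh randomness, so the hypotheses of Lemma 3 hold. The adversary plays $A_t$. This rule is defined recursively, because the law of $(S_t,F_t,M_t)$ depends only on its earlier rules. By Lemma 3(b), the cost is at least $7n/512$.

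The map $c\mapsto(c+\frac18)/2$ puts all costs in $[0,1]$. It leaves a gap of at least $7T/2048>T/300$.

Finally, the last successful message does not change after time $n$, and the adversary knows whether one exists. It can therefore be represented by a binary $H$. ∎

## Appendix IV. Proof of Theorem 2

Membership in PSPACE follows from Theorem 1 with $\varepsilon=1/2$. We prove hardness.

**The source problem.** Let $\psi$ be a formula in conjunctive normal form with $m\ge3$ variables and at most three variables per clause. The variables are set in order. Some are fair coins, and the others are chosen by a player who sees the earlier values. It is PSPACE-hard to distinguish the following cases:

- YES: some strategy satisfies $\psi$ with probability one.
- NO: every strategy satisfies $\psi$ with probability at most $1/2$.

Indeed, every PSPACE language has a public-coin interactive proof with perfect completeness and soundness error at most $1/2$ [18], [19]. Encode the verifier's final computation by clauses of size at most three, and let the player choose the auxiliary variables last. In our game, the adversary takes the role of this player.

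**Parameters.** Put

$$J=(m+1)^3,\qquad L=\lceil\log(16J^3)\rceil,\qquad p=\frac1{16LJ^3},\qquad\eta=\frac p4.$$

A triple $\tau=\{v_1<v_2<v_3\}$ of variable indices has the code

$$\kappa(\tau)=v_1+v_2(m+1)+v_3(m+1)^2\in\{1,\dots,J\}.$$

Distinct triples have distinct codes. For $q\in\{0,1\}^3$, let $f(j,q)=1$ if $j=\kappa(\tau)$ and assigning $q$ to $\tau$ falsifies a clause whose variables all lie in $\tau$. In all other cases, including $j=0$, let $f(j,q)=0$. Define the reward

$$\lambda(j,q)=1+f(j,q)-f(j-1,q)\in\{0,1,2\}.$$

It satisfies

$$\sum_{j=1}^{\kappa}\lambda(j,q)=\kappa+f(\kappa,q).\tag{12}$$

**First phase.** Here $p_e=0$, the cost is zero, agent 2's state is blank, and the agents' control actions have no effect. For each $v=1,\dots,m$ there is a block of $LJ+3$ steps, in which the following happens.

1. The global state receives the value of variable $v$, either from a fair coin or from the adversary's action.
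2. Agent 1's state holds a list $q$, initially empty. Variable $v$ is marked with probability $\min\{1,(3-|q|)/(m-v+1)\}$. If it is marked, its value is appended to $q$.
3. If $v$ is the $\ell$-th marked variable, agent 1's state displays a fresh fair bit in each of the first $Lv(m+1)^{\ell-1}$ of the last $LJ$ steps. At all other times the display is blank.

The marked triple $\tau$ is uniform, and exactly $L\kappa$ bits are displayed, where $\kappa=\kappa(\tau)$. Let $H$ consist of $\tau$ and these bits. Every message is a function of $H$ and the adversary's information.

**Second phase.** Here $p_e=1$. There are $J$ blocks, numbered $J,J-1,\dots,1$ in order of play. Each consists of one offer round followed by $L$ test rounds.

A round has one decision step and $W$ payment steps, where $W$ is fixed below. The quantities needed for the round's cost are stored in the corresponding state components, and that cost is charged at every payment step. Agent 2's state is blank again at the next decision step.

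The global state activates exactly one offer. If no offer has yet been activated, it activates the offer of block $j$ with probability $1/j$. The active block $j^*$ is thus uniform and independent of the first phase.

In the active offer round, agent 1's action sets a bit $O$ in its state. This bit is zero beforehand and never changes afterwards. The cost of the round is $-\eta O\lambda(j^*,q)$. The other offer rounds cost nothing.

In a test round, agent 1's state contains a fresh Bernoulli$(p)$ alarm $S$, and the cost is

$$O\big[\mathbf 1\{U^2\ne S\}+U^a(S-p)\big].$$

Accepting the offer therefore commits the team to exactly $Lj^*$ tests.

All actions are binary. The states hold only $q$ and a bounded number of bits and flags. The indices $v$ and $j$, and the formula itself, enter through the time dependence of the kernels and costs. The alphabets are therefore fixed. Costs lie in $[-1,2]$ and are normalized at the end. Write $\bar\kappa=\mathbb E\kappa$, which depends only on $m$.

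**The NO case.** Let the team communicate at every step of the first phase, so that both agents learn $H$. Agent 1 accepts exactly when $\kappa\ge j^*$. After acceptance, it sends each alarm through $M^1$, masked by a new displayed bit. All other requests in the second phase are zero.

Agent 2 decodes without error whenever $O=1$. Each alarm is independent of the pair consisting of $O$ and the adversary's information at that decision step. The tests thus have expected cost zero against every adversary. By (12), the total cost is

$$-W\eta\,\mathbb E\big[\lambda(j^*,q)\mathbf 1\{\kappa\ge j^*\}\big]=-\frac{W\eta}J\big(\bar\kappa+\mathbb Ef(\kappa,q)\big).$$

The adversary learns nothing about $\tau$ in the first phase, so the assignment is independent of $\tau$. With probability at least $1/2$ the assignment falsifies a clause. At least one of the at most $J$ triples contains the variables of that clause. Hence $\mathbb Ef(\kappa,q)\ge1/(2J)$, and

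$$S^u_0\le-W\eta\Big(\frac{\bar\kappa}J+\frac1{2J^2}\Big).\tag{13}$$

**The YES case.** Fix any team strategy. By Proposition 1, we may assume that it belongs to the simplified game. In the first phase, the adversary follows a strategy that satisfies $\psi$ with probability one. Then $f(\kappa,q)=0$ almost surely. Since $0\le\lambda\le2$, equation (12) shows that the expected cost of the offer, divided by $W$, is at least

$$-\frac{\eta\bar\kappa}J-2\eta\,\mathbb P(O=1,\ \kappa<j^*).\tag{14}$$

Condition on $O=1$ and on the adversary's information just before communication in the first test of block $j^*$. This fixes $j^*$. We apply Lemma 3 under this conditional law to the $n=Lj^*$ remaining tests. Here $F_t$ is the adversary's information before communication in test $t$, and $F_{n+1}$ is its final information. The bits $S_t$, $M_t$ and $\hat S_t$ are the alarm, agent 1's request and agent 2's action at the decision step.

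The hypotheses of the lemma hold. The adversary remembers its information and sees each request, and each alarm is fresh. The team history is a function of $(H,F_t)$, and agent 2's state is blank. Its request and guess are therefore generated from $(H,F_t,M_t)$ and fresh randomness.

Let the adversary play the rule $A_t$ of Lemma 3, computed recursively under this conditional law, and play $0$ wherever that rule is undefined. The rule is a function of its own information. It need not observe $O$, since the tests cost nothing when $O=0$.

Let $\mathcal B$ be the set of values of $H$ with $\kappa<j^*$. Then $|\mathcal B|\le J2^{L(j^*-1)}$, so

$$np+|\mathcal B|2^{-n}\le LJp+J2^{-L}\le\frac1{8J^2}.$$

Apply Lemma 3(a), use $p/2=2\eta$, and average over the conditioning. The expected cost of the tests, divided by $W$, is at least

$$2\eta\,\mathbb P(O=1,\ \kappa<j^*)-\frac\eta{4J^2}.\tag{15}$$

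Adding (14) and (15) gives

$$S^u_0\ge-W\eta\Big(\frac{\bar\kappa}J+\frac1{4J^2}\Big).\tag{16}$$

**The gap.** Normalize the costs by $c\mapsto(c+1)/3$. The bounds (13) and (16) then differ by $W\eta/(12J^2)$. The horizon satisfies $T\le T_0W$, where $T_0=m(LJ+3)+2J(L+1)$. Choose the integer

$$W=\big(36\,T_0J^2/\eta\big)^{\lceil1/\xi\rceil}.$$

The gap is then at least $3T_0W^{1-\xi}\ge3T^{1-\xi}$. Let the threshold $v$ be the normalized right side of (13). For fixed $\xi$, both the game and $v$ are computable in time polynomial in the size of $\psi$. ∎
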